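\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{\bf On Invariance and Non-Invariance of Null Controllability for Linear Stochastic Systems with Constrained Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the null controllability of a linear stochastic system with constant coefficients depends on the filtered probability space. The control takes values in a closed cone $U$, and the filtration may be larger than that of the driving Brownian motion. There is no dependence if $U$ is convex, or if $U$ is a finite union of subspaces (switching controls). In the latter case we obtain a Kalman-type criterion. For a union of two convex polyhedral cones, the invariance can fail. We construct a system in $\R^7$, with one noise, for which every state can be steered to zero in time $3+4\pi$ on a suitable space. On every filtration generated by finitely or countably many Brownian motions, and for every horizon, the states that can be steered to zero form only a half-line.
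\vskip 5pt
\noindent{\bf Keywords.} Stochastic control system, null controllability, weak observability, switching control, Brownian filtration, sticky Brownian motion
\vskip 5pt
\noindent{\bf AMS subject classifications.} 93E03, 93B05, 93B07, 60H10
\end{abstract}

\section{Introduction}

In this paper, we study whether a change of filtration can make a linear stochastic system null controllable. The driving noise remains a Brownian motion in every filtration considered, so the controller never learns anything about its future.

The question comes from the work of Guo, Yu and Zhang \cite{GYZ}. They proved that the observability of a backward stochastic differential equation (BSDE) with constant coefficients does not depend on the filtered probability space, and deduced the same for null controllability \cite[Corollary 3.8]{GYZ}. Guo and Yu \cite{GY} extended the invariance to Hilbert spaces, and noted that a controller gains nothing from being allowed to choose the space. Both papers treat unconstrained controls and natural filtrations. The weak formulation of stochastic control \cite[Chapter 2]{YZ} also admits larger filtrations. For optimal control problems with continuous data, this freedom typically leaves the value unchanged \cite{ET}, although optimal controls may exist only in the weak sense \cite{BKR}. Such results do not decide our question, because the requirement $x(T)=0$ is lost under approximation. To our knowledge, the question has not been studied for constrained controls.

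For unconstrained controls, null controllability is now well understood. Approximate controllability was characterized by invariant subspaces in \cite{BQT,Go}. Recently, L\"u and Wang \cite{LW} proved that the same condition characterizes exact null controllability. In the deterministic theory, two conic constraints are classical: nonnegative inputs \cite{Br}, and switching controls, where only one actuator is active at a time \cite{Zu}. We shall see that each constraint alone preserves the invariance, while their combination can destroy it. The obstruction comes from the theory of non-Brownian filtrations of Tsirelson \cite{Ts}, and in particular from Warren's work on sticky Brownian motion \cite{Wa}.

Our contributions are the following. a) For switching controls, we characterize null controllability by a finite algebraic condition, which involves neither the filtration nor the horizon. This extends the null controllability criterion of \cite{LW}. b) We construct a system, constrained by a union of two convex polyhedral cones, that is null controllable in time $3+4\pi$ on one filtered probability space, but on no Brownian one in any time. c) We show that such an example needs both nonconvexity and a positive waiting time. Part c) uses only standard arguments.

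Section \ref{S2} collects the tools, and Section \ref{S3} states the problem and the main results. The two theorems are proved in Sections \ref{S4} and \ref{S5}. The Appendix proves a lemma on It\^o processes in Brownian filtrations.

{\bf Notations.} A filtered probability space $\T=(\Omega,\F,\{\F_t\}_{t\ge0},\PP,w)$ always satisfies the usual conditions and carries a $d$-dimensional $\{\F_t\}$-Brownian motion $w$. We call $\T$ \emph{natural} if $\{\F_t\}$ is the augmented filtration $\{\F^w_t\}$ of $w$. We call $\T$ \emph{Brownian} if $\F_t$ is the augmentation of $\sigma(\vartheta,W(s):s\le t)$, where $W$ is a finite or countable family of independent Brownian motions and $\vartheta$ is a real random variable independent of $W$. Here $w$ need not be part of $W$. Natural spaces are Brownian.

We write $\lambda$ for Lebesgue measure. The symbol $\|\cdot\|$ denotes the norm of $L^2(\PP)$ for random variables and of $L^2(\lambda\times\PP)$ for processes. An \emph{It\^o process} is a continuous adapted process with $d\varphi=f\,dt+g\,dw$, whose initial value and progressively measurable coefficients are square integrable. The letter $c$ denotes constants that may change from line to line.

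Let $U\subset\R^m$ be a closed cone, that is, a nonempty closed set with $sU\subset U$ for all $s\ge0$. It need not be convex. For constant real matrices $A,B,C_i,D_i$, we consider the system in $\R^n$
\begin{equation}\label{sys}
dx=(Ax+Bu)\,dt+\sum_{i=1}^d(C_ix+D_iu)\,dw^i,\qquad u(t)\in U.
\end{equation}
A control is \emph{admissible} on $\T$ if it is progressively measurable, square integrable and $U$-valued. The solution with initial state $x_0$ is denoted by $x(\cdot;u,x_0)$.

\section{Preliminaries}\label{S2}

\subsection{Duality and backward uniqueness}

For $y_1\in L^2(\Omega,\F^w_T;\R^n)$, let $(y,Y)$ be the $\{\F^w_t\}$-adapted solution, and $z$ the output, of
\begin{equation}\label{bsde}
\begin{cases}
dy=-\big(A^\top y+\sum_iC_i^\top Y_i\big)dt+\sum_iY_i\,dw^i,\qquad y(T)=y_1,\\
z=B^\top y+\sum_iD_i^\top Y_i.
\end{cases}
\end{equation}
We have $\sup_t\|y(t)\|+\|Y\|\le c\|y_1\|$, with $c$ uniform for bounded $T$ \cite[Chapter 4]{LZ}. For every square integrable control on $\T$, It\^o's formula gives
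\begin{equation}\label{dual}
E\langle x(T;u,x_0),y_1\rangle=\langle x_0,y(0)\rangle+E\int_0^T\langle u,z\rangle\,dt.
\end{equation}

\begin{lemma}\label{back}
Let $d\varphi=f\,dt+g\,dw$ be a vector-valued It\^o process on $[s,T]$, on any $\T$. If $|f|\le c(|\varphi|+|g|)$ a.e.\ and $\varphi(T)=0$, then $\varphi\equiv0$ and $g=0$ a.e.
\end{lemma}
\begin{proof}
By It\^o's formula,
\[
E|\varphi(t)|^2+E\int_t^T|g|^2=-2E\int_t^T\langle\varphi,f\rangle\le cE\int_t^T|\varphi|^2+\frac12E\int_t^T|g|^2.
\]
Gronwall's inequality finishes the proof.
\end{proof}

\subsection{Transfer and concatenation of controls}

The next lemma is standard. See \cite{ET} for approximations of the type $(ii)$.

\begin{lemma}\label{transfer}
Let $u$ be admissible on $\T$, let $x_0\in\R^n$ and $T>0$, and let $\widetilde\T$ be any natural space.
\begin{enumerate}
\item[$(i)$] If $U$ is convex, there is an admissible $\tilde u$ on $\widetilde\T$ with $\|\tilde u\|\le\|u\|$ and $\|x(T;\tilde u,x_0)\|\le\|x(T;u,x_0)\|$.
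\item[$(ii)$] For any closed cone $U$ and any $\varepsilon>0$, the same holds with $\varepsilon$ added to both right-hand sides.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Let $\bar u$ be the conditional expectation of $u$, on $[0,T]\times\Omega$, given the $\{\F^w_t\}$-progressive $\sigma$-field. It is $U$-valued and $\|\bar u\|\le\|u\|$. By \eqref{dual},
\[
x(T;\bar u,x_0)=E[x(T;u,x_0)\mid\F^w_T].
\]
Now $\bar u$ is a nonanticipative functional of $w$. Let $\tilde u$ be the same functional of the Brownian motion $\tilde w$ of $\widetilde\T$.

$(ii)$ Approximate $u$ by adapted step processes, apply a Borel nearest-point map onto $U$, and discretize the values. We may thus assume that
\[
u=\sum_{j=1}^Nu_j\one_{(s_j,s_{j+1}]},\qquad 0<s_1<\dots<s_{N+1}=T,
\]
where $u_j$ is $\F_{s_j}$-measurable and takes finitely many values in $U$. By inserting a zero step, we may take $s_1$ as small as we wish.

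Let $w^+=(w(t)-w(s_1))_{t\ge s_1}$, and define $\tilde w^+$ likewise. The conditional law of $u_j$ given $(u_1,\dots,u_{j-1},w^+)$ involves $w^+$ only up to time $s_j$, since later increments are independent of $\F_{s_j}$. Extract $N$ independent uniform variables from $\tilde w(s_1)$, and use them to sample $\tilde u_1,\dots,\tilde u_N$ successively from these conditional laws. Then $\tilde u$ is admissible on $\widetilde\T$, and $(\tilde u,\tilde w^+)$ has the law of $(u,w^+)$. The two solutions started from $x_0$ at time $s_1$ therefore have the same law. Starting at time $0$ instead changes their terminal values by at most $c\sqrt{s_1}|x_0|$ in norm.
\end{proof}

On a natural space, a \emph{$(\tau,\gamma,\delta)$-rule} is a family of admissible controls $u[x_0]=\sum_l\phi_l(x_0)u_l$ on $[0,\tau]$ such that
\[
\|u[x_0]\|\le\gamma|x_0|,\qquad E|x(\tau;u[x_0],x_0)|^2\le\delta|x_0|^2\qquad(x_0\in\R^n).
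\]
Here the sum is finite, the $\phi_l$ are Borel functions, and the $u_l$ are square integrable progressively measurable processes. The following time iteration is in the spirit of \cite{LR}; see also \cite{LW}.

\begin{lemma}\label{glue}
Suppose that every natural space has a $(\tau_j,\gamma_j,\delta_j)$-rule for each $j\ge1$, where $\delta_j\le\frac12$, $\sum_j\tau_j=T$ and $\gamma^2:=\sum_j\gamma_j^2\delta_1\cdots\delta_{j-1}<\infty$. Then, on every $\T$ and for every $x_0$, some admissible $u$ satisfies $x(T;u,x_0)=0$ and $\|u\|\le\gamma|x_0|$.
\end{lemma}
\begin{proof}
Put $t_j=\sum_{i<j}\tau_i$. On $[t_j,t_{j+1})$, use the $j$-th rule for the Brownian motion $w(t_j+\cdot)-w(t_j)$, evaluated at $x(t_j)$. The factors $\phi_l(x(t_j))$ can be taken out of the stochastic integrals, and $x(t_j)$ is independent of this Brownian motion. Hence $E|x(t_j)|^2\le\delta_1\cdots\delta_{j-1}|x_0|^2$ and $\|u\|\le\gamma|x_0|$. Since $x$ is mean-square continuous on $[0,T]$, we get $x(T)=0$.
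\end{proof}

\subsection{Nonnegative It\^o processes}

It is classical (see \cite{EP}) that some filtered probability space carries a scalar Brownian motion $\beta$ and a continuous adapted process $Z\ge0$ with
\begin{equation}\label{sticky}
dZ=\one_{\{Z=0\}}\,ds+\one_{\{Z>0\}}\,d\beta,\qquad Z(0)=0.
\end{equation}
This is the sticky Brownian motion. Clearly $EZ(s)^2\le4$ for $s\le1$. With positive probability, $Z$ spends positive time at $0$ during $[0,1]$. Otherwise $Z=\beta$ on $[0,1]$, contradicting $Z\ge0$. Nothing similar exists on a Brownian space.

\begin{lemma}\label{key}
Let $\T$ be Brownian, and let $dX=b\,dt+a\,dw$ be a nonnegative It\^o process on $[s,T]$. Then $b=0$ $(\lambda\times\PP)$-a.e.\ on $\{X=0\}$.
\end{lemma}

Warren \cite{Wa} showed that the filtration of \eqref{sticky} lacks Tsirelson's property of cosiness, which Brownian filtrations have. We need the statement above for arbitrary adapted coefficients, and know of no reference for it. A complete proof, based on Tsirelson's idea of comparing two highly correlated copies \cite{Ts}, is given in Section \ref{S6}.

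\section{Control problem and main results}\label{S3}

\subsection{Convex constraints and switching controls}

\begin{definition}
Fix $\T$ and $T>0$.
\begin{enumerate}
\item[$(i)$] Let $\N(T,\T)$ be the set of $x_0$ such that $x(T;u,x_0)=0$ a.s.\ for some admissible $u$. The system \eqref{sys} is null controllable in $[0,T]$ if $\N(T,\T)=\R^n$.
\item[$(ii)$] Following \cite{GYZ}, the system is $\delta$-null controllable in $[0,T]$ with cost $\gamma$ if each $x_0$ has an admissible $u$ with $\|u\|\le\gamma|x_0|$ and $E|x(T;u,x_0)|^2\le\delta|x_0|^2$. If this holds for $\delta=0$ and some $\gamma$, the system is null controllable in $[0,T]$ with cost.
\end{enumerate}
\end{definition}

Our question is \emph{whether null controllability depends on $\T$}. We first record what follows from Section \ref{S2}.

\begin{proposition}\label{soft}
Let $U$ be a closed cone.
\begin{enumerate}
\item[$(i)$] If $U$ is convex, then $\N(T,\T)$ does not depend on $\T$.
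\item[$(ii)$] If \eqref{sys} is $\delta$-null controllable in $[0,T]$ with cost $\gamma$ on some space, then it is $\delta'$-null controllable in $[0,T]$ with cost $\gamma'$ on every space, for all $\delta'>\delta$ and $\gamma'>\gamma$.
\item[$(iii)$] If, for every $T>0$, \eqref{sys} is null controllable in $[0,T]$ with cost on some space, then this holds for every $T>0$ on every space.
\end{enumerate}
\end{proposition}
\begin{proof}
A control adapted to $\{\F^w_t\}$ is adapted to $\{\F_t\}$. Thus $(i)$ follows from Lemma \ref{transfer}$(i)$.

For $(ii)$, take a finite $\varepsilon$-net $\{x_l\}$ of the unit sphere. On any natural space, Lemma \ref{transfer}$(ii)$ gives admissible $u_l$ with $\|u_l\|\le\gamma+\varepsilon$ and $\|x(T;u_l,x_l)\|\le\sqrt\delta+\varepsilon$. Put $u[0]=0$ and $u[x_0]=|x_0|u_l$, where $l$ is the first index with $x_l$ nearest to $x_0/|x_0|$. For small $\varepsilon$, this is a $(T,\gamma',\delta')$-rule.

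For $(iii)$, let $\tau_j=2^{-j}T$, let $\gamma_j\ge1$ exceed a cost for the horizon $\tau_j$, and let $\delta_j=\frac12\gamma_{j+1}^{-2}$. Apply Lemma \ref{glue} to the rules just constructed.
\end{proof}

Now let $U=U_1\cup\dots\cup U_K$, where the $U_k$ are linear subspaces. Define $S_0=\{0\}$ and
\begin{equation}\label{S}
S_{j+1}=S_j+\operatorname{span}\big\{A\xi+Bu:\ \xi\in S_j,\ u\in U,\ C_i\xi+D_iu\in S_j\text{ for all }i\big\}.
\end{equation}
This increasing sequence is stationary from $j=n$ on. Our first main result is the following.

\begin{theorem}\label{T1}
Let $U$ be a union of $K$ linear subspaces. The following are equivalent:
\begin{enumerate}
\item[$(i)$] For some $\T$ and some $T>0$, the system \eqref{sys} is null controllable in $[0,T]$.
\item[$(ii)$] $S_n=\R^n$.
\item[$(iii)$] For every $\T$ and every $T>0$, the system \eqref{sys} is null controllable in $[0,T]$ with cost.
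\end{enumerate}
Moreover, in $(iii)$ one can take $u(t)\in U_{k(t)}$ for a deterministic measurable switching law $k(\cdot)$ that depends only on $K$ and $T$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[$(i)$] For $U=\R^m$, the space $S_n^\perp$ is the obstruction space of \cite{Go,LW}, and we recover the null controllability criterion of \cite[Theorem 3]{LW}.
\item[$(ii)$] If $C_i=0$ and $D_i=0$, condition $(ii)$ is the Kalman condition for $\operatorname{span}U$, in agreement with \cite{Zu}. With noise, switching is a real restriction. The system $dx=u_1dt+(u_1-u_2)dw$ is null controllable without constraints, but $S_n=\{0\}$ under the constraint $u_1u_2=0$.
\item[$(iii)$] A deterministic law may have to switch infinitely often. The system $dx_1=u_1dt+x_2dw$, $dx_2=u_2dt+x_1dw$, $u_1u_2=0$, has $S_1=\R^2$. If $u_2=0$ on $[s,t]$ and $x(t)=0$, then the martingale $x_2$ vanishes on $[s,t]$, and hence so does $x_1$. The case $u_1=0$ is symmetric.
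\end{enumerate}
\end{remark}

\subsection{A union of two convex cones}

Let $d=1$. The state is $x=(x_1,x_2,x_3,x_4,\xi)\in\R^4\times\R^3$, and the control is $u=(v,p,a,b,q,r)\in\R^4\times\R^3\times\R^3$. Consider
\begin{equation}\label{ex}
\begin{cases}
dx_1=(x_4+v)\,dt,\qquad dx_4=-x_1\,dt,\\
dx_2=b\,dt+a\,dw,\\
dx_3=(v-p)\,dt,\\
d\xi=r\,dt+\big(q-(x_1,x_2,x_3)^\top\big)\,dw,
\end{cases}
\end{equation}
with the constraint $U=U_1\cup U_2$, where
\begin{equation}\label{cones}
\begin{aligned}
U_1&=\{u:\ v,q_2,q_3\ge0,\ \ p=0,\ \ r=0\},\\
U_2&=\{u:\ v,q_3\ge0,\ \ q_2=0,\ \ p=b,\ \ |r_i|\le q_1\ (i=1,2,3)\}.
\end{aligned}
\end{equation}
Both $U_1$ and $U_2$ are convex polyhedral cones. Our second main result is the following.

\begin{theorem}\label{T2}
The system \eqref{ex}--\eqref{cones} has the following properties.
\begin{enumerate}
\item[$(i)$] There is a filtered probability space on which it is null controllable in $[0,T]$ with cost, for every $T\ge3+4\pi$.
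\item[$(ii)$] For every Brownian $\T$, in particular for every natural $\T$, and every $T>0$,
\[
\N(T,\T)=\{x\in\R^7:\ x_2\ge0,\ x_1=x_3=x_4=0,\ \xi=0\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[$(i)$] Polyhedral cones are finitely generated. So \eqref{cones} describes two actuators with nonnegative inputs, of which one is active at a time.
\item[$(ii)$] No such example exists with one convex cone, by Proposition \ref{soft}$(i)$, or with finitely many subspaces, by Theorem \ref{T1}. By Proposition \ref{soft}$(iii)$, no such example can be null controllable with cost in arbitrarily short time. We do not claim that the dimension $7$ or the time $3+4\pi$ is minimal.
\item[$(iii)$] By Proposition \ref{soft}$(ii)$, on a natural space the system is $\delta$-null controllable in $[0,3+4\pi]$ for every $\delta>0$, with a cost independent of $\delta$. Nevertheless, it is not null controllable there in any time.
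\item[$(iv)$] The mechanism is as follows. The variable $\xi$ records any difference between $q$ and $(x_1,x_2,x_3)$. The record can be erased while $x_1>0$, which the oscillator $(x_1,x_4)$ forbids near the final time. There the constraints on $q$ become constraints on the state. The variable $x_3\ge0$ can then be reduced only through a drift that acts on $x_2$ while $x_2=0$.
\end{enumerate}
\end{remark}

\section{The proof of Theorem \ref{T1}}\label{S4}

\begin{proof}[{\bf Proof of Theorem \ref{T1}}]
Clearly $(iii)\Rightarrow(i)$. To prove $(i)\Rightarrow(ii)$, let $P$ be the orthogonal projection onto $S_n^\perp$. Since $S_{n+1}=S_n$, the linear map $(x,u)\mapsto P(Ax+Bu)$ on $\R^n\times U_k$ vanishes whenever $Px$ and all $P(C_ix+D_iu)$ vanish. There are finitely many $k$, so
\[
|P(Ax+Bu)|\le c\Big(|Px|+\sum_i|P(C_ix+D_iu)|\Big)\qquad(x\in\R^n,\ u\in U).
\]
Lemma \ref{back}, applied to $Px(\cdot)$, gives $\N(T,\T)\subset S_n$ for all $T$ and $\T$. This proves $(ii)$.

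We prove $(ii)\Rightarrow(iii)$ in four steps. The constants $c$ depend only on the matrices and on the subspaces $U_k$.

{\bf Step 1: We construct a measurable partition $E_1,\dots,E_K$ of $[0,1]$ with the following two properties.}
\begin{enumerate}
\item[(a)] $\lambda(E_k\cap I)\ge2^{-K-1}\lambda(I)^2$ for every dyadic interval $I$.
\item[(b)] For every $j\ge0$, the set $E_k$ differs from a union of at most $4^j$ disjoint intervals by a set of measure at most $2^{-j}$.
\end{enumerate}
For $j\ge1$, let $\Lambda_j$ be the set of $t$ whose binary digits in positions $j+1,\dots,2j$ all vanish. Since $\lambda(\Lambda_j)=2^{-j}$, almost every $t$ lies in finitely many $\Lambda_j$. Let $J(t)$ be the largest $j$ with $t\in\Lambda_j$, and let $J(t)=0$ if there is no largest one. Put $E_k=\{J\equiv k\bmod K\}$.

Outside $\bigcup_{i>j}\Lambda_i$, which has measure at most $2^{-j}$, the value of $J$ is determined by the first $2j$ digits. This gives (b).

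Let $\lambda(I)=2^{-l}$, and choose $j\equiv k\bmod K$ with $l<j\le l+K$. Membership of $\Lambda_{j+i}$, $i\ge1$, prescribes $\min\{2i,j+i\}\ge i+1$ digits beyond position $2j$. These sets therefore cover at most half of $I\cap\Lambda_j$. Hence $\lambda(I\cap\{J=j\})\ge2^{-j-1}\lambda(I)$, which gives (a).

{\bf Step 2: Three interpolation inequalities.} Let $0<\tau\le1$ and $F_k=\tau E_k$. For a process $f$ on $[0,\tau]$, put
\[
[f]:=\sup_{0\le t\le\tau}\Big\|\int_0^tf\,ds\Big\|\le\|f\|.
\]
Let $d\varphi=f\,dt+g\,dw$ be a scalar It\^o process and $\psi$ a process, with $\|\varphi\|,\|f\|,\|g\|,\|\psi\|\le c$. We claim that
\begin{align}
[f]+[g]&\le c\|\varphi\|^{1/2},\label{i1}\\
[\one_{F_k}\psi]&\le c[\psi]^{1/5},\label{i2}\\
\|\varphi\|&\le c\tau^{-1/2}[\one_{F_k}\varphi]^{1/5}.\label{i3}
\end{align}
The first is an elementary mean-square relative of Norris' lemma \cite{No}.

To prove \eqref{i1}, fix $t\le\tau$ and $h>0$, and let $\chi(s)=\min\{1,s/h,(t-s)^+/h\}$. It\^o's formula for $\chi^2\varphi^2$ and for $\chi\varphi$ gives
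\[
\|\chi g\|^2\le2h^{-1}\|\varphi\|^2+2\|\varphi\|\|f\|,\qquad
\int_0^t\chi f\,ds=-\int_0^t\chi'\varphi\,ds-\int_0^t\chi g\,dw.
\]
We also have $\int_0^t|\chi'|^2\le2/h$ and $\int_0^t(1-\chi)^2\le2h$. Therefore
\[
\Big\|\int_0^tf\,ds\Big\|+\Big\|\int_0^tg\,ds\Big\|\le c\big(h^{-1/2}\|\varphi\|+\|\varphi\|^{1/2}+h^{1/2}\big).
\]
Letting $h$ decrease to $\|\varphi\|$ proves \eqref{i1}.

For the other two inequalities, we use the fact that $\inf_{j\ge0}(4^js+2^{-j/2})\le cs^{1/5}$ for $s$ in a bounded subset of $[0,\infty)$. By (b),
\[
[\one_{F_k}\psi]\le2\cdot4^j[\psi]+2^{-j/2}\|\psi\|,
\]
and \eqref{i2} follows.

Next, divide $[0,\tau]$ into $2^j$ equal intervals $I$, and put $\omega(I)=E\int_I(f^2+|g|^2)\,ds$. For $s,t\in I$ we have $\|\varphi(t)-\varphi(s)\|^2\le2\omega(I)$. Averaging over $s\in F_k\cap I$ and using (a), we get
\[
\|\varphi(t)\|\le\sqrt{2\omega(I)}+c\tau^{-1}4^j[\one_{F_k}\varphi]\qquad(t\in I).
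\]
Since $\sum_I\omega(I)\le c$, squaring and integrating yields $\|\varphi\|\le c2^{-j/2}+c\tau^{-1/2}4^j[\one_{F_k}\varphi]$. This proves \eqref{i3}.

{\bf Step 3: A weak observability inequality.} For $t\in F_k$, let $\Pi(t)$ be the orthogonal projection onto $U_k$. Consider \eqref{bsde} on $[0,\tau]$ with $\|y_1\|=1$, and put
\[
\eta=\|\Pi z\|,\qquad m_j=\sup\{\|\langle\xi,y\rangle\|:\ \xi\in S_j,\ |\xi|\le1\}.
\]
These numbers are bounded by $c$, and $m_0=0$.

The space $S_{j+1}$ is spanned by $S_j$ and finitely many fixed vectors $\xi'=A\xi+Bu$, where $\xi\in S_j$, $u\in U_k$ for some $k$, and $\xi_i:=C_i\xi+D_iu\in S_j$. For such a vector,
\[
\langle\xi',y\rangle=\langle u,z\rangle+\psi,\qquad
\psi:=\Big\langle\xi,A^\top y+\sum_iC_i^\top Y_i\Big\rangle-\sum_i\langle\xi_i,Y_i\rangle.
\]
Up to sign, the terms of $\psi$ are the drift of $\langle\xi,y\rangle$ and diffusion coefficients of the processes $\langle\xi_i,y\rangle$. So $[\psi]\le cm_j^{1/2}$ by \eqref{i1}. On $F_k$ we have $\langle u,z\rangle=\langle u,\Pi z\rangle$. Thus \eqref{i2} gives
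\[
[\one_{F_k}\langle\xi',y\rangle]\le c\big(\eta+m_j^{1/10}\big).
\]
By \eqref{i3}, it follows that $m_{j+1}+\eta\le c\tau^{-1/2}(m_j+\eta)^{1/50}$. Hence $m_n\le c\tau^{-1}\eta^\theta$ with $\theta=50^{-n}$.

The BSDE estimate on $[0,t]$ gives $|y(0)|\le c\|y(t)\|$ for all $t\le\tau$. Since $S_n=\R^n$, we obtain $|y(0)|\le c\tau^{-3/2}\eta^\theta$. By homogeneity and Young's inequality, for all $y_1$,
\begin{equation}\label{wobs}
|y(0)|^2\le M_\tau\|\Pi z\|^2+\tfrac12\|y_1\|^2,\qquad M_\tau:=c\tau^{-3/\theta}.
\end{equation}

{\bf Step 4: Completion of the proof.} We argue by duality on a natural space; compare \cite[Theorem 5.2]{GYZ}. By \eqref{wobs}, the map
\[
\big(M_\tau^{1/2}\Pi z,\ 2^{-1/2}y_1\big)\mapsto y(0)
\]
extends to a linear contraction from the product of the spaces of square integrable controls and terminal values into $\R^n$. Let $(v,\zeta)$ be the image of $x_0$ under its adjoint. Then $\|v\|^2+\|\zeta\|^2\le|x_0|^2$.

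Put $u[x_0]=-M_\tau^{1/2}\Pi v$. This control is linear in $x_0$ and lies in $U_k$ on $F_k$. By \eqref{dual}, $x(\tau;u[x_0],x_0)=2^{-1/2}\zeta$. We have thus obtained a $(\tau,M_\tau^{1/2},\frac12)$-rule.

Take $\tau_j=\min\{T,1\}/(j(j+1))$. Then $\sum_j2^{-j}M_{\tau_j}<\infty$, so Lemma \ref{glue} applies. If $T>1$, extend the control by zero. The switching law consists of rescaled copies of the partition of Step 1, so it depends only on $K$ and $T$.
\end{proof}

\section{The proof of Theorem \ref{T2}}\label{S5}

\begin{proof}[{\bf Proof of Theorem \ref{T2}}]
Put $\zeta=x_1+\mathrm{i}x_4$, so that
\begin{equation}\label{osc}
\dot\zeta=-\mathrm{i}\zeta+v.
\end{equation}
We prove $(ii)$ in Step 1 and $(i)$ in Steps 2--4.

{\bf Step 1: The proof of $(ii)$.} Let $\T$ be Brownian and $u$ admissible. Let $0\le s_0<s_1$ with $s_1-s_0\le1$, and suppose that $\zeta$, $x_3$ and $\xi$ vanish a.s.\ at time $s_1$. We claim that they vanish on $[s_0,s_1]$, and that $x_2\ge0$ there.

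By \eqref{osc} and $v\ge0$,
\[
x_1(t)=-\int_t^{s_1}\cos(s-t)\,v(s)\,ds\le0\qquad(s_0\le t\le s_1).
\]
In $U_1$ we have $r=0$. In $U_2$ we have $|r_i|\le q_1\le q_1-x_1$. In both cases
\[
|r|\le\sqrt3\,\big|q-(x_1,x_2,x_3)^\top\big|.
\]
Lemma \ref{back} shows that $\xi\equiv0$ and $q=(x_1,x_2,x_3)^\top$ a.e.\ on $[s_0,s_1]$. By \eqref{cones} and continuity, $x_2\ge0$ and $x_3\ge0$ on this interval.

Where $p\ne0$, the control lies in $U_2$. So $x_2=q_2=0$ and $b=p$ a.e.\ on $\{p\neq0\}$. Lemma \ref{key}, applied to $x_2$, now gives $p=0$ a.e. Consequently
\[
0\le x_3(s_0)=-\int_{s_0}^{s_1}v\,dt.
\]
Thus $v=0$ a.e., and $x_3$ and $\zeta$ vanish on $[s_0,s_1]$. The claim is proved.

If $x(T)=0$, finitely many applications of the claim show that $x_0$ lies on the stated half-line. Conversely, a point of this half-line is steered to zero by $b=-x_2(0)/T$ and $q_2(t)=x_2(t)$, with all other inputs zero. This control lies in $U_1$.

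{\bf Step 2: Construction of the space.} Put
\[
t_1=2+4\pi,\qquad\tau_j=\frac1{j(j+1)},\qquad t_{j+1}=t_j+\tau_j,
\]
so that $t_j\uparrow T_0:=3+4\pi$. Take independent copies $(Z_j,\beta_j)$, $j\ge1$, of the pair in \eqref{sticky} on $[0,1]$, and a further independent Brownian motion $\beta_0$. Let $w$ have the increments of $\beta_0$ outside $[t_1,T_0]$, and let
\[
w(t_j+\tau_js)-w(t_j)=\sqrt{\tau_j}\,\beta_j(s)\qquad(0\le s\le1).
\]
By martingale convergence, $w$ extends continuously to $T_0$. Let $\{\F_t\}$ be the usual augmentation of the filtration generated by $w$ and by the variables $Z_j(s)$ with $t_j+\tau_js\le t$. The pieces are independent, and $\beta_j$ is a Brownian motion in the filtration of $(Z_j,\beta_j)$. Hence $w$ is an $\{\F_t\}$-Brownian motion. This space does not depend on $x_0$.

{\bf Step 3: By time $t_1$, we steer every coordinate except $x_3$ to zero.} For $\gamma\in\mathbb C$, the input
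\begin{equation}\label{pump}
v(t+s)=\pi^{-1}\big(|\gamma|+\operatorname{Re}(\gamma e^{-\mathrm{i}s})\big)\ge0\qquad(0\le s\le2\pi)
\end{equation}
gives $\zeta(t+2\pi)=\zeta(t)+\gamma$, by \eqref{osc}. Inputs not mentioned below are zero.

On $[0,1]$, take $b=-x_2(0)$ and $v=|x_3(0)|$. This control lies in $U_1$, and
\[
x_2(1)=0,\qquad x_3(1)\ge0,\qquad \|x(1)\|\le c|x_0|.
\]
From time $1$ on, take $q=(x_1,x_2,x_3)^\top$, so that $d\xi=r\,dt$. Then perform three operations in succession.
\begin{enumerate}
\item[(1)] For a time $2\pi$, use \eqref{pump} to bring $\zeta$ to the real value $2|\xi(1)|$.
\item[(2)] For a time $1$, take $r=-\xi(1)$, which brings $\xi$ to $0$. During this period $x_1\ge2|\xi(1)|\cos1\ge|\xi(1)|$.
\item[(3)] For a time $2\pi$, use \eqref{pump} to bring $\zeta$ to $0$.
\end{enumerate}
Throughout, $x_2=0$ and $x_3\ge0$. So the control lies in $U_1$ during (1) and (3), and in $U_2$ during (2). On $[1,t_1]$, the state and the control are $\F_1$-measurable and bounded by $c|x(1)|$. At time $t_1$, all coordinates other than $x_3$ vanish, $x_3(t_1)\ge0$, and $\|x_3(t_1)\|\le c|x_0|$.

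{\bf Step 4: Completion of the proof.} Suppose that at time $t_j$ all coordinates vanish except $h_j:=x_3(t_j)\ge0$. For $t=t_j+\tau_js$ with $0\le s<1$, take $v=0$, $r=0$ and
\[
p=\frac{h_j}{\tau_j}(1-s)\one_{\{Z_j(s)=0\}},\qquad
b=p-\frac{h_j}{\tau_j}Z_j(s),\qquad
a=\frac{h_j}{\sqrt{\tau_j}}(1-s)\one_{\{Z_j(s)>0\}}.
\]
Then $\zeta$ and $\xi$ remain zero. By \eqref{sticky},
\[
x_2(t)=h_j(1-s)Z_j(s)\ge0,\qquad h_j/2\le x_3(t)\le h_j.
\]
If $Z_j(s)>0$, then $p=0$ and $u\in U_1$. If $Z_j(s)=0$, then $q_1=q_2=0$ and $p=b$, so $u\in U_2$. At time $t_{j+1}$ we again have $x_2=0$, and
\[
h_{j+1}=h_j\Big(1-\int_0^1(1-s)\one_{\{Z_j(s)=0\}}\,ds\Big).
\]
The factor in parentheses is independent of $h_j$, and its law does not depend on $j$. It lies in $[\frac12,1]$ and is less than $1$ with positive probability. Hence $Eh_{j+1}^2=\mu Eh_j^2$ for a constant $\mu<1$. It follows that
\[
E\int_{t_1}^{T_0}|u|^2dt\le c\sum_{j\ge1}\tau_j^{-1}Eh_j^2\le c|x_0|^2\sum_{j\ge1}j(j+1)\mu^{j-1}\le c|x_0|^2.
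\]
So $u$ is admissible on $[0,T_0]$ and $\|u\|\le c|x_0|$. Since $\|x(t_j)\|\to0$, we have $x(T_0)=0$. For $T>T_0$, extend $u$ by zero.
\end{proof}

\section{Appendix: Proof of Lemma \ref{key}}\label{S6}

\begin{proof}[{\bf Proof of Lemma \ref{key}}]
By martingale representation, $dX=b\,dt+\alpha\cdot dW$ for an $\ell^2$-valued process $\alpha$ with $\|\alpha\|<\infty$. Time integrals are over $[s,T]$ unless stated otherwise.

{\bf Step 1: We have $\alpha=0$ and $b\ge0$ a.e.\ on $\{X=0\}$.} Let $g_\varepsilon(x)=\varepsilon\log(1+x/\varepsilon)$. For $x\ge0$,
\[
0\le g_\varepsilon\le x,\qquad g_\varepsilon'=\frac{\varepsilon}{x+\varepsilon},\qquad g_\varepsilon''=-\frac{\varepsilon}{(x+\varepsilon)^2}.
\]
It\^o's formula gives
\begin{equation}\label{loc}
E\int\frac{\varepsilon|\alpha|^2}{(X+\varepsilon)^2}\,dt\le c_0:=2EX(s)+2E\int|b|\,dt.
\end{equation}
Letting $\varepsilon\to0$ shows that $\alpha=0$ a.e.\ on $\{X=0\}$. For $s\le s_0<s_1\le T$, concavity gives
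\[
\int_{s_0}^{s_1}g_\varepsilon'(X)b\,dt\ge g_\varepsilon(X(s_1))-g_\varepsilon(X(s_0))-\int_{s_0}^{s_1}g_\varepsilon'(X)\,\alpha\cdot dW.
\]
The right-hand side tends to $0$ in probability. So $\int_{s_0}^{s_1}\one_{\{X=0\}}b\,dt\ge0$ a.s., and $b\ge0$ a.e.\ on $\{X=0\}$. It remains to prove that
\begin{equation}\label{goal}
E\int\one_{\{X=0\}}b\,dt\le0.
\end{equation}

{\bf Step 2: Two correlated copies.} On a product extension, take a copy $\widetilde W$ of $W$ independent of $(\vartheta,W)$. For $0<\rho<1$, put $W'=\rho W+\sqrt{1-\rho^2}\,\widetilde W$. Each $\F_T$-measurable variable $G$ is a.s.\ a Borel function of $(\vartheta,W)$. Let $G'$ be the same function of $(\vartheta,W')$. We use the same notation for processes, after choosing predictable versions. In the filtration of $(\vartheta,W,\widetilde W)$,
\[
dX'=b'\,dt+\alpha'\cdot dW',\qquad d\langle X,X'\rangle=\rho\,\alpha\cdot\alpha'\,dt.
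\]
The joint law of the two copies is symmetric. Moreover, for every integrable $G$,
\begin{equation}\label{cosy}
E|G'-G|\to0\qquad\text{as }\rho\to1.
\end{equation}
Indeed, this is clear for bounded continuous functions of $\vartheta$ and finitely many values of components of $W$. Such functions are dense in $L^1$, and $G\mapsto G'$ is a linear isometry.

{\bf Step 3: An inequality for fixed $\rho<1$.} For $x,x'\ge0$, put $\sigma=x+x'$, $R=\sigma+\varepsilon$ and $f_\varepsilon(x,x')=xx'/R$. Then $0\le f_\varepsilon\le x$, and
\[
\partial_xf_\varepsilon=\frac{x'(x'+\varepsilon)}{R^2}\in[0,1],\qquad
\partial_x^2f_\varepsilon=-\frac{2x'(x'+\varepsilon)}{R^3},\qquad
\partial_x\partial_{x'}f_\varepsilon=\frac{2xx'}{R^3}+\frac{\varepsilon}{R^2}.
\]
Symmetric formulas hold in $x'$. We evaluate all these functions at $(X,X')$, and put
\[
N=X'^2|\alpha|^2+X^2|\alpha'|^2,\qquad I_\varepsilon=E\int\frac{\varepsilon|\alpha||\alpha'|}{R^2}\,dt.
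\]
Since $2XX'|\alpha||\alpha'|\le N$, It\^o's formula yields
\begin{equation}\label{ito}
Ef_\varepsilon(X,X')\Big|_s^T+(1-\rho)E\int\frac N{R^3}\,dt
\le E\int\big(b\,\partial_xf_\varepsilon+b'\,\partial_{x'}f_\varepsilon\big)dt+I_\varepsilon.
\end{equation}
By \eqref{loc} and the Cauchy--Schwarz inequality, $I_\varepsilon\le c_0$. As $\rho<1$, \eqref{ito} and monotone convergence give
\begin{equation}\label{fin}
E\int\one_{\{\sigma>0\}}\frac N{\sigma^3}\,dt<\infty.
\end{equation}

On $\{\sigma=0\}$ we have $\alpha=0$ a.e. On $\{\sigma>0\}$,
\[
|\alpha||\alpha'|=\frac{(X'|\alpha|)|\alpha'|+(X|\alpha'|)|\alpha|}{\sigma}\le\frac{\sqrt N}{\sigma}\big(|\alpha|+|\alpha'|\big).
\]
Using \eqref{loc} again, we obtain
\[
I_\varepsilon\le2\sqrt{c_0}\,\Big(E\int\one_{\{\sigma>0\}}\frac N{\sigma^3}\cdot\frac{\varepsilon\sigma}{(\sigma+\varepsilon)^2}\,dt\Big)^{1/2}.
\]
This tends to $0$ as $\varepsilon\to0$, by \eqref{fin} and dominated convergence.

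Let $f_0=xx'/(x+x')$, with $f_0(0,0)=0$. The first derivatives of $f_\varepsilon$ vanish at the origin. So letting $\varepsilon\to0$ in \eqref{ito}, and using the symmetry of the two copies, we get
\begin{equation}\label{main}
Ef_0(X,X')\Big|_s^T\le2E\int\one_{\{X'>0\}}\Big(\frac{X'}{X+X'}\Big)^2b\,dt.
\end{equation}

{\bf Step 4: Completion of the proof.} Let $\rho\to1$. For each $t$, apply \eqref{cosy} to $X(t)$ and to $\one_{\{X(t)>0\}}$. The coefficient of $b(t)$ in the integral in \eqref{main} is bounded by $1$ and converges in probability to $\frac14\one_{\{X(t)>0\}}$. Since $f_0$ is Lipschitz and $f_0(x,x)=x/2$, the limit of \eqref{main} is
\[
\tfrac12\big(EX(T)-EX(s)\big)\le\tfrac12E\int\one_{\{X>0\}}b\,dt.
\]
The left-hand side equals $\frac12E\int b\,dt$. This proves \eqref{goal}, and hence the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKR} V. E. Bene\v{s}, I. Karatzas and R. W. Rishel, The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law, in \emph{Applied Stochastic Analysis}, Gordon and Breach, 1991, 121--156.

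\bibitem{Br} R. F. Brammer, Controllability in linear autonomous systems with positive controllers, \emph{SIAM J. Control} 10 (1972), 339--353.

\bibitem{BQT} R. Buckdahn, M. Quincampoix and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in \emph{Stochastic Partial Differential Equations and Applications VII}, Chapman \& Hall/CRC, 2006, 53--60.

\bibitem{ET} N. El Karoui and X. Tan, Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems, arXiv:1310.3364.

\bibitem{EP} H.-J. Engelbert and G. Peskir, Stochastic differential equations for sticky Brownian motion, \emph{Stochastics} 86 (2014), 993--1021.

\bibitem{Go} D. Goreac, A Kalman-type condition for stochastic approximate controllability, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 183--188.

\bibitem{GY} B.-Z. Guo and H. Yu, Invariance of observability for linear backward stochastic evolution equations, arXiv:2612.06734.

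\bibitem{GYZ} B.-Z. Guo, H. Yu and M. Zhang, On invariance of observability for BSDEs and its applications to stochastic control systems, arXiv:2410.21863.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LW} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.

\bibitem{No} J. Norris, Simplified Malliavin calculus, in \emph{S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204, Springer, 1986, 101--130.

\bibitem{Ts} B. Tsirelson, Triple points: from non-Brownian filtrations to harmonic measures, \emph{Geom. Funct. Anal.} 7 (1997), 1096--1142.

\bibitem{Wa} J. Warren, On the joining of sticky Brownian motion, in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999, 257--266.

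\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\bibitem{Zu} E. Zuazua, Switching control, \emph{J. Eur. Math. Soc.} 13 (2011), 85--117.

\end{thebibliography}
\end{document}
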